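# Lower Bounds for Parallel Reductions from Fractional to Linear Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method maximizes a ratio of two linear functions over a set $\mathcal X\subseteq\{0,1\}^p$ by solving a chain of linear problems over $\mathcal X$. We ask whether the chain can be made much shorter by solving many linear problems at once. First we treat the linear solver as a black box, which may be called $q$ times per round with arbitrary real objectives, and we count only rounds. For $q\ge p$ the optimal worst-case number of rounds is $\Theta(1+p/\log q)$. The lower bound holds for randomized algorithms, and already for the maximum mean problem, which Newton's method solves with $p+1$ calls. For this problem, polynomially many calls per round therefore save only a logarithmic factor. Then we remove the black box. We construct a class of sets over which every integer linear function can be maximized in NC, while computing the maximum mean is P-complete.

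## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^p$ be a nonempty *system* of *structures*, and let $\mathbf a,\mathbf b\in\mathbb R^p$ assign a cost and a weight to each of $p$ objects. We write $\mathbf{ax}$ for the scalar product. The *linear fractional combinatorial optimization* (LFCO) problem asks for

$$\delta^*=\max\left\{\frac{\mathbf{ax}}{\mathbf{bx}}\;\Big|\;\mathbf x\in\mathcal X\right\}.$$

As usual, all structures have positive weight and at least one has positive cost. For instance, $\mathcal X$ may consist of the assignments of workers to jobs, and $\delta^*$ is then the best profit per hour worked. If $\mathbf b=(1,\dots,1)$, then $\mathbf{bx}$ is the *size* of $\mathbf x$ and we speak of the *maximum mean problem*.

The corresponding *linear problem* is to maximize $\mathbf{cx}$ over $\mathcal X$ for a given $\mathbf c$. An algorithm $\mathcal A$ for it evaluates the decreasing function

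$$h(\delta)=\max\{(\mathbf a-\delta\mathbf b)\mathbf x\mid \mathbf x\in\mathcal X\},$$

whose root is $\delta^*$. Two classical methods turn $\mathcal A$ into an algorithm for the fractional problem.

The first is Newton's, or Dinkelbach's, method [6], which uses $\mathcal A$ as a black box. Radzik [14] proved that it makes $O(p^4\log^2p)$ calls for arbitrary real data, and $O(\log(pU))$ calls for integers bounded by $U$. He also records the bound $p+1$ for the maximum mean problem, due to Karzanov and to McCormick and Ervolina. The general bound was lowered to $O(p^2\log p)$ by Wang, Yang and Zhang [15], and to $O(p\log p)$ for an accelerated variant by Dadush, Koh, Natura and Végh [5]. In these methods all but a constant number of calls at a time must wait for earlier answers.

The second is Megiddo's parametric search [11], which simulates $\mathcal A$ on the unknown vector $\mathbf a-\delta^*\mathbf b$. It preserves parallelism. If $\mathcal A$ runs in polylogarithmic time on polynomially many processors, then so does the resulting algorithm. However, $\mathcal A$ may use its input only by forming and comparing linear expressions.

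Is there a reduction which works for every $\mathcal A$, as Newton's method does, and also preserves parallelism? We give two negative answers.

In the first part of the paper $\mathcal A$ is an oracle. An algorithm knows $\mathbf a$ and $\mathbf b$, but not $\mathcal X$. In one *round* it chooses at most $q$ vectors $\mathbf c\in\mathbb R^p$, and for each of them it receives a maximizer of $\mathbf{cx}$ over $\mathcal X$. The vectors need not have the form $\mathbf a-\delta\mathbf b$. The oracle may break ties as it likes, though the algorithm can always perturb $\mathbf c$ to avoid them. Computation between rounds is free.

We show that for $q\ge p$ and integer data bounded by $U\ge 2$, the optimal worst-case number of rounds is

$$\Theta\left(1+\frac{\min\{p,\log U\}}{\log q}\right).$$

For unrestricted data it is $\Theta(1+p/\log q)$. The lower bound holds for randomized algorithms and for the maximum mean problem. In particular, polylogarithmically many rounds require $2^{p/\mathrm{polylog}\,p}$ calls.

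In the second part the system is given by an explicit specification, which the algorithm may inspect. We construct a class of systems whose linear problem is in NC for all integer objectives written in binary, and whose maximum mean problem is P-complete. Hence the restriction on $\mathcal A$ in Megiddo's method cannot be dropped unless $\mathrm P=\mathrm{NC}$.

We know of no earlier bound of either kind for this reduction. Optimal rates for deterministic methods which evaluate the parametric function of a general fractional program are given in [16]. Lower bounds on rounds of oracle calls are known for parallel search [9], for convex minimization [13, 3], and for submodular minimization, where Chakrabarty, Graur, Jiang and Sidford [4] obtain $\Omega(p/\log p)$. From this line of work we take the plan of revealing one hidden level per round. In [13, 3, 4] the adversary chooses a real-valued function. Here all numbers are public, and the adversary chooses only a set of vertices of the cube. Mulmuley [12] derives parallel lower bounds from parametric complexity, but they concern problems such as maximum flow, in a model without bit operations.

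## 2 Rounds of Linear Optimization

The upper bound comes from a plain search.

**Theorem 1** *Every LFCO problem can be solved deterministically in $O(1+p/\log(q+1))$ rounds. If costs and weights are integers from $[-U,U]$, then $O(1+\min\{p,\log(pU)\}/\log(q+1))$ rounds suffice.*

**Proof.** List the distinct values $\mathbf{ax}/\mathbf{bx}$ over all $\mathbf x\in\{0,1\}^p$ with $\mathbf{bx}>0$. There are at most $2^p$ of them, and $O((pU)^2)$ in the integer case. Evaluate $h$ at $q$ evenly spaced entries of the sorted list. Either we hit the root, or the signs confine it to at most a $1/(q+1)$ fraction of the list. Repeat on that part. ∎

From now on $\mathbf b=(1,\dots,1)$. We first describe the idea of the lower bound. Let $\delta^*$ have $n$ random digits in a large base, and let $\theta_j$ be its truncation after $j$ digits. The system has $n$ levels, and all structures of level $j$ have mean $\theta_j$. Under the objective $\mathbf a-\delta\mathbf b$, such a structure of size $B$ has value $(\theta_j-\delta)B$. We give level $j$ a wider range of sizes than the later levels. It then beats all of them unless $\delta$ is close to $\theta_j$, so a call reveals little beyond the digits that are already known.

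The difficulty lies with the other objectives. A call which fixes the size and then maximizes $\mathbf a$ could find $\delta^*$ at once, and large coefficients allow a call to fix any coordinates. We counter this by making each level a sparse random set. Tested by one linear function, such a set behaves like a smooth convex body, and the body grows with the density of the set.

For $\mathbf y\in[0,1]^p$ define the *entropy deficit*

$$D(\mathbf y)=\sum_{i=1}^p\bigl(\ln2+y_i\ln y_i+(1-y_i)\ln(1-y_i)\bigr).$$

This function is convex, and its sublevel sets are the bodies we need. Dyer, Füredi and McDiarmid [7], and later Bárány and Pór [1], used them to describe random 0–1 polytopes. Each term of $D$ lies between $2(y_i-\frac12)^2$ and $\ln 2$. Call index $i$ *loose* if $\frac14\le y_i\le\frac34$. Then

$$\text{at most } 8D(\mathbf y) \text{ indices are not loose.}\tag{1}$$

We need such a description inside a slice of prescribed cost and size, for exponentially large costs and for every halfspace. The next lemma provides it and is proved in Section 3. Its two estimates differ only by a polynomial factor, which is what leaves room for $p/\log(pq)$ levels.

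**Lemma 1** *There are constants $0<\gamma\le 1/1000$ and $C>0$ with the following property. Let $p$ be a sufficiently large multiple of $24$, and let $U\le e^{\gamma p}$ be a positive even integer. Then there is $\mathbf a\in\{0,\dots,U\}^p$, with at least $p/3$ coordinates equal to $0$ and at least $p/3$ equal to $U$, such that:*

*(a) If $\mathbf y\in[0,1]^p$, $D(\mathbf y)\le\gamma p$, and $\mathbf{ay}$ and $\mathbf{by}$ are integers, then for every $\mathbf c\in\mathbb R^p$ at least $2^pe^{-D(\mathbf y)}/(Up^C)$ vectors $\mathbf x\in\{0,1\}^p$ satisfy*
$$\mathbf{ax}=\mathbf{ay},\qquad \mathbf{bx}=\mathbf{by},\qquad \mathbf{cx}\ge\mathbf{cy}.$$

*(b) If $s\le\gamma p$, all vectors in $H\subseteq\{0,1\}^p$ have the same cost, and $D>s$ on the convex hull of $H$, then $|H|\le2^pe^{-s}/U$.*

For such a vector $\mathbf a$, put

$$M_{\mathbf c}(\theta,B,s)=\max\{\mathbf{cy}\mid \mathbf y\in[0,1]^p,\ \mathbf{by}=B,\ \mathbf{ay}=\theta B,\ D(\mathbf y)\le s\},$$

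with value $-\infty$ if no $\mathbf y$ qualifies. For any objective, a small decrease of the mean can be offset by a unit change of size, except near a few values of the mean.

**Lemma 2** *For every $\mathbf c$ there is a set $T(\mathbf c)$ of at most $p$ real numbers with the following property. Suppose that $0\le\theta\le U$, that $0\le p(\theta'-\theta)\le U$, and that $|\theta-t|\ge p(\theta'-\theta)$ for all $t\in T(\mathbf c)$. Then for every $B$ and every $s\le\gamma p$,*

$$M_{\mathbf c}(\theta',B,s)\le\max_{\varepsilon=\pm1}M_{\mathbf c}(\theta,B+\varepsilon,s+12).$$

**Proof.** Fix $p/24$ disjoint groups, each made of eight indices of cost $0$ and eight of cost $U$. For a group, let $\mathbf g$ and $\mathbf g'$ be $\frac18$ times the characteristic vectors of these two parts, and let $\mathbf f=\mathbf g'-\mathbf g$. Thus

$$\mathbf{bg}=1,\qquad \mathbf{ag}=0,\qquad \mathbf{bf}=0,\qquad \mathbf{af}=U.$$

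For each group with $\mathbf{cf}\ne0$, put the number $t=-U\,\mathbf{cg}/\mathbf{cf}$ into $T(\mathbf c)$.

We may assume that $M_{\mathbf c}(\theta',B,s)$ is finite. Let $\mathbf y$ attain it. By (1), some group contains only loose indices. Using that group, define

$$\mathbf y^\varepsilon=\mathbf y+\varepsilon\Bigl(\mathbf g+\frac\theta U\mathbf f\Bigr)-\frac{(\theta'-\theta)B}{U}\,\mathbf f .$$

At most sixteen coordinates change, each by at most $\frac14$. Hence $\mathbf y^\varepsilon\in[0,1]^p$ and $D(\mathbf y^\varepsilon)\le s+16\ln2<s+12$. Also $\mathbf{by}^\varepsilon=B+\varepsilon$ and $\mathbf{ay}^\varepsilon=\theta(B+\varepsilon)$.

If $\mathbf{cf}=0$, then $\mathbf{cy}^\varepsilon-\mathbf{cy}=\varepsilon\,\mathbf{cg}$. Otherwise

$$\mathbf{cy}^\varepsilon-\mathbf{cy}=\frac{\mathbf{cf}}{U}\bigl(\varepsilon(\theta-t)-(\theta'-\theta)B\bigr).$$

Since $B\le p$, in both cases the difference is nonnegative for a suitable $\varepsilon$. ∎

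**Theorem 2** *Let $p\ge2$, $q\ge1$ and $U\ge2$. Suppose that a randomized algorithm makes at most $q$ calls per round, and computes $\delta^*$ with probability at least $2/3$ for every maximum mean problem with $p$ objects and costs in $\{0,\dots,U\}$. Then in the worst case it uses*

$$\Omega\left(\frac{\min\{p,\log U\}}{\log(pq)}\right)$$

*rounds.*

**Proof.** One round is always necessary, so we may assume that the displayed ratio exceeds a large constant. By leaving a few objects unused, we may also assume that $24$ divides $p$. Put

$$K=(pq)^7,\qquad \Gamma=(C+9)\ln(pq)+12 .$$

Let $n$ be the largest integer with $2+n\Gamma\le\gamma p$ and $pK^n\le\min\{U,e^{\gamma p}\}$. Then $n$ has the order claimed in the theorem, and $n<p/2$. Lower $U$ to $pK^n$ and take $\mathbf a$ from Lemma 1. We show that $n-1$ rounds are not enough.

*The system.* Choose $d_1,\dots,d_n$ independently and uniformly from $\{1,\dots,K-1\}$. Put $\theta_0=\lfloor\mathbf{ab}/p\rfloor$, and for $1\le j\le n$ let

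$$\theta_j=\theta_{j-1}+d_jK^{n-j},\qquad s_j=2+(n-j)\Gamma,\qquad \rho_j=2^{-p}Ue^{s_j}(pq)^{C+1}.$$

We have $\rho_j\le2^{-p}e^{2\gamma p}\le1$ and $0<\theta_j\le\frac23U+K^n\le U$. For $l>j$ we have $0<\theta_l-\theta_j<K^{n-j}$.

Call size $B$ *allowed at level $j$* if $|B-p/2|\le n-j$. Form $\mathcal X_j$ by including independently, with probability $\rho_j$, each 0–1 vector which has mean $\theta_j$ and a size allowed at level $j$. Let $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_n$. The oracle breaks ties in favor of the earliest level, and then lexicographically.

Fix the digits, a vector $\mathbf c$, and a size $B$ allowed at level $j$. If $M_{\mathbf c}(\theta_j,B,s_j)$ is finite, then Lemma 1(a) gives

$$\Pr\bigl[\text{no }\mathbf x\in\mathcal X_j\text{ of size }B\text{ has }\mathbf{cx}\ge M_{\mathbf c}(\theta_j,B,s_j)\bigr]\le e^{-pq}.\tag{2}$$

For $B=p/2$ this value is always finite. Indeed, the center of the cube has size $p/2$, and its cost differs from $\theta_jp/2$ by at most $K^np/2=U/2$. We correct the cost by moving at most $\frac12$ between one coordinate of cost $0$ and one of cost $U$. The resulting point has deficit less than $2$. In particular, with probability at least $1-e^{-pq}$ the set $\mathcal X_n$ is nonempty, and then $\delta^*=\theta_n$.

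*One call.* Fix $j<n$, the digits and sets of the levels before $j$, and a vector $\mathbf c$. We claim that

$$\Pr\bigl[\mathcal X_j\neq\emptyset\text{ and no later level has a larger maximum of }\mathbf{cx}\bigr]\ge1-(pq)^{-4}.\tag{3}$$

Consider three events.

1. The mean $\theta_j$ is at distance less than $pK^{n-j}$ from $T(\mathbf c)$. Each element of $T(\mathbf c)$ accounts for at most $2p$ values of $d_j$, so the probability is at most $2p^2/(K-1)$.

2. The event in (2) occurs for some size allowed at level $j$. The probability is at most $pe^{-pq}$.

3. For some $l>j$ and some $B$, a structure $\mathbf x\in\mathcal X_l$ of size $B$ has $\mathbf{cx}>M_{\mathbf c}(\theta_l,B,s_j-12)$. Given the digits, $l$ and $B$, let $H$ be the set of 0–1 vectors of mean $\theta_l$ and size $B$ which satisfy this inequality. Then $D>s_j-12$ on the convex hull of $H$. By Lemma 1(b), the probability that $\mathcal X_l$ meets $H$ is at most
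$$\rho_l|H|\le(pq)^{C+1}e^{s_l-s_j+12}\le(pq)^{-8}.$$
Summing over $l$ and $B$ gives at most $p^2(pq)^{-8}$.

The three probabilities add up to less than $(pq)^{-4}$. Suppose that none of the events occurs. Then $\mathcal X_j$ is nonempty. Let $l>j$ and let $\mathbf x\in\mathcal X_l$ have size $B$. Both $B-1$ and $B+1$ are allowed at level $j$, so Lemma 2 gives

$$\mathbf{cx}\le M_{\mathbf c}(\theta_l,B,s_j-12)\le\max_{\varepsilon=\pm1}M_{\mathbf c}(\theta_j,B+\varepsilon,s_j)\le\max_{\mathbf x'\in\mathcal X_j}\mathbf{cx}'.$$

This proves (3).

*All rounds.* Run an algorithm with at most $n-1$ rounds against a truncated oracle, which in round $j$ answers from $\mathcal X_1\cup\dots\cup\mathcal X_j$. If this set is empty, it returns a fixed symbol. In this run the calls of round $j$ depend only on the coins of the algorithm and on the levels before $j$. By (3), each answer differs from that of the true oracle with probability at most $(pq)^{-4}$. There are at most $pq$ calls, so the two runs coincide with probability at least $1-(pq)^{-3}$.

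The output of the truncated run is independent of $d_n$, so it equals $\theta_n$ with probability at most $1/(K-1)$. The true run is therefore correct with probability at most

$$(pq)^{-3}+e^{-pq}+\frac1{K-1}<\frac1{10}.$$

But $\mathcal X$ is a valid instance with probability at least $1-e^{-pq}$. So the algorithm cannot succeed with probability $2/3$ on every valid instance. ∎

For $q\ge p$, Theorems 1 and 2 match. The same instances have two further consequences. Their optimum is an integer not greater than $U$, so estimating the maximum mean with relative error $\epsilon\le\frac18$ takes $\Omega(\min\{p,\log(1/\epsilon)\}/\log(pq))$ rounds. Moreover, whenever $\mathcal X_n\ne\emptyset$,

$$\max\{\mathbf{ay}\mid\mathbf y\in\operatorname{conv}\mathcal X,\ \mathbf{by}\le p/2\}=\theta_n\,p/2 .$$

Thus the bound of Theorem 2 also holds for the Lagrangian relaxation of a single cardinality constraint.

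## 3 Counting Structures in a Halfspace

This section proves Lemma 1. We count 0–1 vectors through a product distribution of high entropy and a local limit estimate, in the manner of Barvinok and Hartigan [2]. The additional issue here is that the halfspace is chosen after the costs and may depend on them in any way.

Let $\|u\|$ be the distance from $u$ to the nearest integer, and let $e(u)=\exp(2\pi\sqrt{-1}\,u)$. For a 0–1 random variable $x$ with mean $z$, put $\varphi_z(u)=\mathbb E\,e(u(x-z))$. Since $|\varphi_z(u)|^2=1-4z(1-z)\sin^2\pi u$, we have

$$|\varphi_z(u)|\le\exp(-\|u\|^2)\qquad\text{for }\tfrac14\le z\le\tfrac34 .\tag{4}$$

Since $\mathbb E|x-z|^3\le z(1-z)$, Taylor's formula gives a constant $0<\eta\le1/64$ such that, for all $z\in[0,1]$ and $|u|\le7\eta$,

$$\varphi_z(u)=\exp\bigl(-2\pi^2z(1-z)u^2(1+\kappa)\bigr)\quad\text{for some complex }\kappa\text{ with }|\kappa|\le\tfrac1{200}.\tag{5}$$

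Set $\gamma=\eta^2/100$. Throughout the section, $p$ and $U$ are as in Lemma 1.

**Lemma 3** *There is $\mathbf a\in\{0,\dots,U\}^p$, with at least $p/3$ coordinates equal to $0$ and at least $p/3$ equal to $U$, such that for all real $\xi,\zeta$ with $\frac1{4U}\le|\xi|\le\frac12$, at least $p/24$ indices satisfy $\|\xi a_i+\zeta\|\ge\frac1{32}$.*

**Proof.** Set $p/3$ coordinates to $0$ and $p/3$ to $U$. Choose the others independently and uniformly from $\{0,\dots,U-1\}$.

Fix $\xi$ and $\zeta$, and let $d$ be the least positive integer with $d|\xi|\ge\frac18$. Then $d\le U/2$ and $\|d\xi\|\ge\frac18$. So each pair $\{k,k+d\}$ contains a number $\alpha$ with $\|\xi\alpha+\zeta\|\ge\frac1{16}$. At least $U/2$ such pairs lie in $\{0,\dots,U-1\}$, and a number belongs to at most two of them. Hence a random coordinate satisfies this inequality with probability at least $\frac14$. By the Chernoff bound, the probability that fewer than $p/24$ coordinates satisfy it is at most $e^{-p/96}$.

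Apply this to all multiples $\xi$ of $1/(64U)$ in the given range and all multiples $\zeta$ of $1/64$ in $[0,1)$. There are at most $4096U$ such pairs, so some $\mathbf a$ works for all of them. Rounding an arbitrary pair to this grid changes $\xi a_i+\zeta$ by at most $\frac1{64}$ modulo $1$. ∎

Fix this vector $\mathbf a$. For $\mathbf z\in[0,1]^p$, let $\mu_{\mathbf z}$ be the product distribution on $\{0,1\}^p$ with mean $\mathbf z$. Put $C_0=60/\eta$.

**Lemma 4** *Let $D(\mathbf z)\le3\gamma p$, and let $\mathbf x$ have distribution $\mu_{\mathbf z}$.*

*(a) For every integer $A$, $\Pr[\mathbf{ax}=A]\le1/U$.*

*(b) If $\mathbf{az}$ and $\mathbf{bz}$ are integers, then for every $\mathbf v\in[-1,1]^p$,*
$$\Pr\bigl[\mathbf{ax}=\mathbf{az},\ \mathbf{bx}=\mathbf{bz},\ |\mathbf v(\mathbf x-\mathbf z)|\le C_0\bigr]\ge\frac1{Up^2}.$$

**Proof.** By (1), any $p/24$ indices include at least $p/48$ loose ones. Fourier inversion, (4) and Lemma 3 give

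$$\Pr[\mathbf{ax}=A]\le\int_{-1/2}^{1/2}\prod_i|\varphi_{z_i}(\xi a_i)|\,d\xi\le\frac1{2U}+e^{-\eta^2p/48}\le\frac1U .$$

This is (a).

For (b), let $E$ be the event that $\mathbf{ax}=\mathbf{az}$ and $\mathbf{bx}=\mathbf{bz}$, and let $Z=\mathbf v(\mathbf x-\mathbf z)$. We use the Fejér kernel

$$k(t)=\int_{-\eta}^{\eta}\Bigl(1-\frac{|\tau|}\eta\Bigr)e(\tau t)\,d\tau=\eta\Bigl(\frac{\sin\pi\eta t}{\pi\eta t}\Bigr)^2 .$$

For $\omega=(\xi,\zeta,\tau)$ in $W=[-\frac12,\frac12]^2\times[-\eta,\eta]$, put $u_i=\xi a_i+\zeta+\tau v_i$ and $\varphi(\omega)=\prod_i\varphi_{z_i}(u_i)$. For every real $t$,

$$\mathbb E[1_E\,k(Z-t)]=\int_W\Bigl(1-\frac{|\tau|}\eta\Bigr)e(-\tau t)\,\varphi(\omega)\,d\omega .\tag{6}$$

Let $W_0\subseteq W$ be the box given by $|\xi|U\le4\eta$ and $|\zeta|\le2\eta$. At each point of $W\setminus W_0$, at least $p/24$ indices have $\|u_i\|\ge\eta$:

- if $|\xi|U\ge\frac14$, take the indices given by Lemma 3;
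- if $|\zeta|>2\eta$, take the indices of cost $0$;
- otherwise $4\eta<|\xi|U<\frac14$ and $|\zeta|\le2\eta$, and we take the indices of cost $U$.

So $|\varphi|\le e^{-\eta^2p/48}$ on $W\setminus W_0$.

On $W_0$ we have $|u_i|\le7\eta$. Consider the nonnegative quadratic form $Q(\omega)=2\pi^2\sum_iz_i(1-z_i)u_i^2$. By (5), on $W_0$,

$$|\varphi|\le e^{-Q/4},\qquad |\varphi-e^{-Q}|\le\frac{Q}{200}e^{-Q/2}\le\frac1{100}e^{-Q/4}.$$

Let $J=\int_{W_0}e^{-Q/4}$. We have $Q\le48$ when $|\xi|U$, $|\zeta|$ and $|\tau|$ are all at most $p^{-1/2}$. Hence $J\ge8e^{-12}/(Up^{3/2})$. As $U\le e^{\eta^2p/100}$, the region $W\setminus W_0$ contributes $o(J)$ to (6).

By scaling, the integral of $e^{-Q}$ over $\frac12W_0$ equals $J/8$, and on this smaller box $1-|\tau|/\eta\ge\frac12$. Therefore

$$\mathbb E[1_E\,k(Z)]\ge\frac J{16}-\frac J{100}-o(J)\ge\frac J{20},\qquad \mathbb E[1_E\,k(Z-t)]\le2J\ \text{ for all }t.$$

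Since $k\ge\eta/3$ on $[-\frac1{2\eta},\frac1{2\eta}]$, the second inequality gives $\Pr[E,\ Z\in I]\le6J/\eta$ for every interval $I$ of length $1/\eta$. The values $|Z|>C_0$ thus contribute at most

$$2\sum_{l\ge60}\frac{\eta}{\pi^2l^2}\cdot\frac{6J}\eta\le\frac J{40}$$

to $\mathbb E[1_E\,k(Z)]$. Finally $k\le1$, so $\Pr[E,\ |Z|\le C_0]\ge J/40\ge1/(Up^2)$. ∎

**Proof of Lemma 1.** At a point $\mathbf z$ of the open cube, the gradient $\mathbf r$ of $D$ has coordinates $r_i=\ln(z_i/(1-z_i))$, and

$$\mu_{\mathbf z}(\mathbf x)=2^{-p}\exp\bigl(D(\mathbf z)+\mathbf r(\mathbf x-\mathbf z)\bigr).\tag{7}$$

We also use the fact that $D$ has slope $-\infty$ in any feasible direction which moves a coordinate away from $0$ or $1$.

(a) Let $S$ be the set of points of $[0,1]^p$ with the same cost and size as $\mathbf y$. This set meets the open cube: move $\mathbf y$ slightly towards the center, and restore cost and size on two loose indices of costs $0$ and $U$.

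Choose $t<\mathbf{cy}$ so that no 0–1 vector $\mathbf x$ has $t<\mathbf{cx}<\mathbf{cy}$. Put $R=4\ln p$ and $\Lambda=C_0R+2$. Let $\mathbf z$ minimize

$$D(\mathbf z)-\Lambda\ln(\mathbf{cz}-t)$$

over the points of $S$ with $\mathbf{cz}>t$. The minimum exists, and by the remark on slopes it lies in the open cube. With $\beta=\Lambda/(\mathbf{cz}-t)$, the first-order condition says that

$$\mathbf r(\mathbf x-\mathbf z)=\beta\,\mathbf c(\mathbf x-\mathbf z)\qquad\text{for all }\mathbf x\in S.\tag{8}$$

By convexity, $D(\mathbf y)\ge D(\mathbf z)+\beta(\mathbf{cy}-\mathbf{cz})\ge D(\mathbf z)-\Lambda$. In particular $D(\mathbf z)\le2\gamma p$.

Call index $i$ *extreme* if $|r_i|>R$. Let $v_i=0$ for extreme indices and $v_i=r_i/R$ for the others, and draw $\mathbf x$ from $\mu_{\mathbf z}$. An extreme coordinate takes its less likely value with probability at most $p^{-4}$. Conditioning on this raises the deficit by at most $\ln2$, so by Lemma 4(a) the conditional probability of $\mathbf{ax}=\mathbf{az}$ is at most $1/U$. By Lemma 4(b), with probability at least

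$$\frac1{Up^2}-\frac{p\cdot p^{-4}}U\ge\frac1{2Up^2}$$

we have $\mathbf x\in S$ and $|\mathbf v(\mathbf x-\mathbf z)|\le C_0$, and every extreme coordinate takes its more likely value.

For such an $\mathbf x$, each extreme index has $|r_i(x_i-z_i)|\le Re^{-R}\le1/p$. Hence $|\mathbf r(\mathbf x-\mathbf z)|<\Lambda$. By (8), $\mathbf{cx}>\mathbf{cz}-\Lambda/\beta=t$, so $\mathbf{cx}\ge\mathbf{cy}$. By (7), $\mu_{\mathbf z}(\mathbf x)\le2^{-p}e^{D(\mathbf y)+2\Lambda}$. The number of such vectors is therefore at least $2^pe^{-D(\mathbf y)-2\Lambda}/(2Up^2)$. Since $\Lambda=O(\log p)$, this proves (a).

(b) Assume that $H$ is nonempty, and let $\mathbf z$ minimize $D$ over its convex hull. We have $0<z_i<1$ unless coordinate $i$ is constant on $H$, for otherwise a move towards the centroid of $H$ would decrease $D$. Put $r_i=0$ on the constant coordinates. Then (7) holds for all $\mathbf x\in H$, and minimality gives $\mathbf r(\mathbf x-\mathbf z)\ge0$. Hence

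$$|H|\le2^pe^{-D(\mathbf z)}\mu_{\mathbf z}(H).$$

If $D(\mathbf z)\le3\gamma p$, use $D(\mathbf z)>s$ and Lemma 4(a). Otherwise use $e^{-3\gamma p}\le e^{-s}/U$. ∎

## 4 A P-complete Maximum Mean Problem

Theorem 2 leaves open whether a reduction could gain from reading the specification of $\mathcal X$ or the code of $\mathcal A$. To rule this out, we need an explicit system over which every linear function can be maximized quickly in parallel. We keep the levels, but the hidden digits are now the values of the gates of a circuit.

A *circuit* is a sequence of $n$ gates, each of which is a constant or the NAND of two earlier gates. Let $w=w_1\dots w_n$ be the string of their values. Computing $w_n$ is P-complete [10]. On the other hand, it can be tested in NC whether a given string is a prefix of $w$, by checking all its gates at once.

Put $m=2n+8$ and $U=2^m$. A *block* consists of two objects of cost $2^i$ for each $i=0,\dots,m$, and $2(m+2)$ objects of cost $0$. Fix two complementary 0–1 vectors $\mathbf s^0$ and $\mathbf s^1$ on a block, each containing half of the objects of every cost. We use $n+1$ blocks, so $p=(n+1)(4m+6)$ and $2^n(p+1)\le U/2$.

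Let $\theta_0$ be the largest even integer not exceeding the average cost $\mathbf{ab}/p$. Then $0<\theta_0\le U/2$. For a binary string $\sigma$ of length $j\le n$, define

$$\theta(\sigma)=\theta_0+\sum_{i=1}^j\sigma_i2^{n-i}.$$

Let $\mathcal Y(\sigma)$ be the set of nonzero 0–1 vectors which have mean $\theta(\sigma)$ and whose $i$th block is $\mathbf s^{\sigma_i}$ for all $i\le j$. The circuit specifies the system

$$\mathcal X=\bigcup_{j=0}^n\mathcal Y(w_1\dots w_j).$$

The next lemma takes the place of the counting in Section 3.

**Lemma 5** *Let $\mathbf c$ be a vector on one block. Let $\bar c=\frac12(\mathbf{cs}^0+\mathbf{cs}^1)$, and let $\alpha$ and $\alpha'$ be the averages of $\mathbf c$ over the objects of cost $0$ and of cost $U$. For every $\varepsilon\in\{-1,0,1\}$ and every integer $N$ with $|N|\le U$, there is a 0–1 vector $\mathbf z$ on the block with*

$$\mathbf{bz}=\mathbf{bs}^0+\varepsilon,\qquad \mathbf{az}=\mathbf{as}^0+N,\qquad \mathbf{cz}\ge\bar c+\varepsilon\alpha+\frac NU(\alpha'-\alpha).$$

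**Proof.** We write $N$ with random signed digits. Let $N_0=N$. For $i=0,\dots,m-1$, let $k_i=0$ if $N_i$ is even, and otherwise let $k_i=\pm1$ with equal probabilities. Put $N_{i+1}=(N_i-k_i)/2$, and finally $k_m=N_m$.

By induction $|N_i|\le2^{m-i}$, so all $k_i$ lie in $\{-1,0,1\}$. We have $\sum_{i=0}^m k_i2^i=N$ and $\mathbb Ek_i=0$ for $i<m$. Hence $\mathbb Ek_m=N/U$.

Choose uniformly at random $1+k_i$ objects of cost $2^i$ for each $i$, and $m+2+\varepsilon-\sum_ik_i$ objects of cost $0$. Every outcome has the required size and cost. The expected value of $\mathbf c$ is $\bar c+\frac NU\alpha'+(\varepsilon-\frac NU)\alpha$, and some outcome is at least as good. ∎

Now we show that an objective can single out a late level only if it nearly spells out the corresponding prefix of $w$.

**Lemma 6** *From an integer vector $\mathbf c$ one can compute in NC a list of at most $2pn+1$ binary strings with the following property. Some listed string has a prefix $\sigma$ which is also a prefix of $w$, and for which $\mathcal Y(\sigma)$ contains a maximizer of $\mathbf{cx}$ over $\mathcal X$.*

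**Proof.** For $j\le n$, choose $u_j\in\{0,1\}$ so that on block $j$ the value of $\mathbf c$ at $\mathbf s^{u_j}$ is at least its value at $\mathbf s^{1-u_j}$. Let $\alpha_j$ and $\alpha_j'$ be the averages from Lemma 5 for this block. If $\alpha_j'\ne\alpha_j$, put $t_j=-U\alpha_j/(\alpha'_j-\alpha_j)$.

The list contains $u_1\dots u_n$. For every $j$ with $\alpha'_j\neq\alpha_j$, it also contains each string

$$\tau\,(1-u_j)\,u_{j+1}\dots u_n$$

in which $\tau$ has length $j-1$ and satisfies

$$|\theta(\tau)-t_j|<p\,2^{n-j+1}.\tag{9}$$

Inequality (9) says that the integer with binary digits $\tau$ differs from $(t_j-\theta_0)/2^{n-j+1}$ by less than $p$. So there are at most $2p$ choices of $\tau$, and one integer division finds them. Integer division is in NC [8].

Let $l$ be the least index such that $\mathcal Y(w_1\dots w_l)$ contains a maximizer $\mathbf x$. If $w_j=u_j$ for all $j\le l$, we are done. Otherwise let $j\le l$ be the last index with $w_j\ne u_j$, and let $\tau=w_1\dots w_{j-1}$. It suffices to show that $\alpha'_j\neq\alpha_j$ and that $\tau$ satisfies (9).

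Put $\theta=\theta(\tau)$, $\theta'=\theta(w_1\dots w_l)$ and $B=\mathbf{bx}$. Then $0\le\theta'-\theta<2^{n-j+1}$ and $2\le B\le p$. For $\varepsilon=\pm1$, let

$$N=\varepsilon\theta-(\theta'-\theta)B .$$

We have $|N|\le\theta_0+2^n(p+1)\le U$. Replace block $j$ of $\mathbf x$ by the vector from Lemma 5. The result $\mathbf x^\varepsilon$ has size $B+\varepsilon$ and cost $\theta(B+\varepsilon)$, so it belongs to $\mathcal Y(\tau)$. Since $w_j\ne u_j$, the old block had value at most $\bar c$. Therefore

$$\mathbf{cx}^\varepsilon-\mathbf{cx}\ge\varepsilon\alpha_j+\frac NU(\alpha'_j-\alpha_j).$$

If $\alpha'_j=\alpha_j$, the right side is nonnegative for some $\varepsilon$. Otherwise it equals

$$\frac{\alpha'_j-\alpha_j}U\bigl(\varepsilon(\theta-t_j)-(\theta'-\theta)B\bigr),$$

which is nonnegative for some $\varepsilon$ if (9) fails. In either situation $\mathcal Y(\tau)$ would contain a maximizer, contrary to the choice of $l$. ∎

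**Theorem 3** *For the class of systems defined above, a maximizer of $\mathbf{cx}$ over $\mathcal X$ can be computed in NC from the circuit and any integer vector $\mathbf c$ written in binary. Computing the maximum mean over this class, for integer costs written in binary, is P-complete under logarithmic-space reductions.*

**Proof.** We start with the maximum mean. Place $\mathbf s^{w_i}$ in block $i$ for $i\le n$, and $\mathbf s^0$ in the last block. This vector has size $p/2$ and cost $\mathbf{ab}/2$. The integer $N=\theta(w)p/2-\mathbf{ab}/2$ satisfies $|N|\le2^np/2\le U$. Lemma 5, applied to the last block with $\varepsilon=0$, shows that $\mathcal Y(w)$ is nonempty. Hence

$$\delta^*=\theta(w)\equiv w_n\pmod2 .$$

The costs can be written down in logarithmic space, so the problem is P-hard.

To maximize $\mathbf{cx}$, compute the list of Lemma 6. Test all prefixes of all listed strings in parallel, and keep those which are prefixes of $w$. For each kept $\sigma$ maximize $\mathbf{cx}$ over $\mathcal Y(\sigma)\subseteq\mathcal X$, and return the best vector found. By Lemma 6 it is optimal over $\mathcal X$.

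It remains to maximize over one set $\mathcal Y(\sigma)$. Treat all sizes $1\le B\le p$ in parallel. After the prescribed blocks are removed, we must select a given number of objects with a given total cost. Once we know how many objects of each cost to take, it is best to take those with the largest $c_i$, which are found by sorting.

Process the costs in the order $0,1,2,4,\dots,2^m$. Record the number of objects taken so far and the carry of the binary addition, and require each completed bit to agree with the given total. Both recorded numbers are at most $p$. At the end, the count must be the given number and the carry must equal the remaining high part of the total. This is a longest path problem in an acyclic graph of polynomial size, and repeated $(\max,+)$ matrix squaring solves it in NC.

Finally, Newton's method with this solver computes the maximum mean in polynomial time for any integer costs. ∎

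Except for the at most $n$ divisions in Lemma 6, this solver uses $\mathbf c$ only by forming and comparing linear expressions. So, unless $\mathrm P=\mathrm{NC}$, one parallel layer of integer divisions is enough to make the conclusion of Megiddo's method false.

## 5 Concluding Remarks

We determined, up to a constant factor, how many rounds of $q\ge p$ calls to a linear solver are needed for fractional combinatorial optimization. For the maximum mean problem, no black-box method with polynomially many calls per round improves on the worst-case bound of Newton's method by more than a factor of $O(\log p)$. Unless $\mathrm P=\mathrm{NC}$, access to the specification does not yield a general NC reduction either.

When $q$ is smaller than every fixed power of $p$, Theorems 1 and 2 differ by a factor of at most $O(\log p)$. Closing this gap by our method would require estimates as in Lemma 1 which are accurate to a constant factor. The explicit systems of Section 4 spend $\Theta(n^2)$ objects on $n$ hidden bits, and we do not know an explicit construction which is as economical as the random one.

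Both families of hard systems were built for the purpose, and our bounds say nothing about a particular class such as cuts or matchings. It would be interesting to know which structural properties of a class allow a black-box reduction with polylogarithmically many rounds.
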